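# Asynchrony Is Arithmetic: Stable Time Encoding of Videos and Low-Rank Signals with Identical Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** An array of time encoding machines can resolve signals that vary faster than any one machine fires, provided that the machines fire at different times. Those times, however, are chosen by the input. We ask how much asynchrony survives every input, and we measure it by the bandwidth up to which spike times determine signals stably. Throughout, the machines are identical ideal integrate-and-fire devices with known initial states, and the recording has unlimited duration.

For $I$ machines observing known mixtures of $J$ signals of sufficiently small amplitude, we determine this bandwidth up to rounding, for every mixing matrix of rank $J$ and almost every initial state. Counting spikes suggests a gain of $I/J$ over one machine. The stable gain instead counts *integer relations* among the rows of the matrix, and almost every matrix gives no improvement. For video with $3\times3$ spatial Fourier coefficients, the gain is exactly $1089$ on a $101\times101$ grid and exactly $1$ on a $101\times103$ grid.

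We then treat video of fixed spatial bandwidth on an $n_1\times n_2$ grid, with any fixed amplitude bound below the bias. For the best initial state, the gain attainable with bounded noise amplification is $\gcd(n_1,n_2)$, up to factors logarithmic in the number of pixels. On a $p\times p$ grid with $p$ prime, its exact order is $p/\log p$.

## I. Introduction

Cars waiting at a junction blink their turn signals out of step. Watch for long enough, though, and there comes a moment when they all flash together. Nothing couples the lights, and nothing keeps them apart.

Event-based cameras have reason to fear such moments. Adam, Scholefield and Vetterli [1] model each pixel as a time encoding machine (TEM). They argue that adding pixels improves resolution in time, because different pixels spike at different instants. But the scene itself moves the spikes, since a pixel that receives more light runs ahead of its neighbors. This raises a question.

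*Can the input bring the machines into step, and how much of the benefit of asynchrony is safe from it?*

We answer it for identical machines with known initial states that run indefinitely. Suppose that an integer combination of the inputs, with coefficients summing to zero, always vanishes. Then the same combination of integrator states is conserved modulo resets. These conservation laws are the only protection the array has: even a weak random input comes arbitrarily close to every configuration that they allow.

We first turn this observation into a formula, exact up to rounding, for the stable bandwidth at small amplitude and almost every initial state. Roughly, the number of machines in the spike count of [1] is replaced by the number of conservation laws.

We then apply the formula to uniform pixel grids, where the outcome depends on the prime factors of the side lengths. Finally, we require the sensitivity to timing errors to stay bounded as the grid grows. For fixed spatial bandwidth, the greatest common divisor of the sides then sets the attainable gain, up to logarithmic factors.

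## II. Background

An integrate-and-fire TEM integrates its input plus a bias $\beta$, with gain $1/\kappa$. Each time the integrator reaches $\delta$, the machine emits a spike and resets to $-\delta$. We measure amplitude in units of $\beta$ and time in units of $2\kappa\delta/\beta$, so that a machine with no input fires once per unit time. We write the bandwidth as $\pi G$ and call $G$ the *gain*.

Lazar and Tóth [2] showed that one machine determines a finite-energy input bounded by $c<1$ when $G<1-c$. Adam, Scholefield and Vetterli [3] extended this to $G<I(1-c)$ for $I$ machines that receive the *same* input and have distinct integrator states. In that setting, the differences between the states never change.

The differences do change when the machines receive different mixtures of $J$ signals [4], [5], [1], [6]. If each signal has $K$ random coefficients and every $J$ rows of the mixing matrix are independent, the uniqueness criterion of [1] is
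$$\sum_{i=1}^I\min\big(n^{(i)}_{\rm spikes},K\big)>JK .$$
A recording of length $T$ has $K\approx GT$ and, for weak inputs, $n^{(i)}_{\rm spikes}\approx T$. The criterion therefore suggests a gain of $I/J$.

Less is known about stability. Thao and Miśkowicz [7] reduce the stability of iterative decoding to the positivity of an angle between subspaces, whose evaluation they leave to case-by-case study. Naaman, Kvich and Eldar [8] obtain stable multichannel recovery when each machine fires above the Nyquist rate of its own input. We know of no earlier determination of the stable bandwidth for slower machines with different inputs.

Several of our ingredients have precedents. The aliasing analysis of periodic patterns, and its integer rounding, appear in the vector sampling expansion of Seidner and Feder [9]. Steering uncoupled oscillators with a common input is studied in control theory [10], [11]. Testing stability on limits of translated sampling sets is Beurling's idea [12]. Our positive result for grids uses a local inequality standard in irregular sampling [13], together with matrix concentration as in [14].

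## III. Problem Setup

We make the following assumptions.

- **(A1)** The signal $x$ belongs to $\mathcal X(G,c)$, where $0<c<1$. This is the set of bounded functions $\mathbb R\to\mathbb R^J$ with spectrum in $[-\pi G,\pi G]$ such that $|a_i^Tx(t)|\le c$ for all $i$ and $t$.
- **(A2)** Machine $i$ receives $a_i^Tx(t)$. The nonzero vectors $a_i^T$ are the rows of a known matrix $A\in\mathbb R^{I\times J}$ of rank $J$. We choose the basis of $\mathbb R^J$ so that $\frac1IA^TA=\mathrm{Id}$.
- **(A3)** The machines have the same parameters and run for all $t\in\mathbb R$. Their integrator states at time $0$ are known.

Under (A3), machine $i$ has the *phase*
$$\phi_i(t)=\alpha_i+t+\int_0^ta_i^Tx(s)\,ds ,$$
where $\alpha_i\in[0,1)$ encodes the initial state. Its spike times are defined by $\phi_i(t_{i\ell})=\ell$ for $\ell\in\mathbb Z$. We also view $\alpha$ and $\phi(t)$ as points of $\mathbb T^I$, where $\mathbb T=\mathbb R/\mathbb Z$.

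For two inputs $x,\tilde x$ encoded from the same $\alpha$, put
$$D(x,\tilde x)^2=\frac1I\sum_{i,\ell}|t_{i\ell}-\tilde t_{i\ell}|^2 .$$

**Definition 1.** The *noise amplification* $\mathcal N(G,c,\alpha)$ is the least constant such that
$$\|x-\tilde x\|_{L^2}\le \mathcal N\,\pi G\,D(x,\tilde x)\qquad\text{for all }x,\tilde x\in\mathcal X(G,c).\tag{1}$$
It is infinite if no constant works. The *stable gain* is
$$G^*(\alpha)=\sup\{G:\ \mathcal N(G,c,\alpha)<\infty\text{ for some }c>0\}.$$

The factor $\pi G$ is the cost of undoing the integration. With this normalization, $\mathcal N\ge1$ always holds (Appendix A).

## IV. General Mixing Matrices: The Stable Gain

### A. Conditions for stable reconstruction

**Definition 2.** A *relation* is a vector $\nu\in\mathbb Z^I$ with $\sum_i\nu_i=0$ and $\sum_i\nu_ia_i=0$. For a set $S$ of machines, $\mu(S)$ is one plus the rank of the lattice of relations supported in $S$. We write $\mu$ when $S$ contains all machines.

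For a subspace $U\subseteq\mathbb R^J$, let $S_U=\{i:a_i\not\perp U\}$ be the set of machines that see $U$. Define
$$g(A)=\min_{U\ne\{0\}}\frac{\mu(S_U)}{\dim U}.$$

**Theorem 1.** *Under (A1)–(A3), the stable gain is a positive integer. It satisfies*
$$G^*(\alpha)\le\lceil g(A)\rceil\quad\text{for every }\alpha,$$
$$G^*(\alpha)\ge\lfloor g(A)\rfloor\quad\text{for every }\alpha\text{ outside a closed set of measure zero.}$$

The formula simplifies under the hypothesis of [1].

**Corollary 2.** *If every $J$ rows of $A$ are linearly independent, Theorem 1 holds with $\mu/J$ in place of $g(A)$. For almost every mixing matrix, $G^*(\alpha)=1$ for all $\alpha$, however large $I$ is.*

The proofs are in Appendix B, where we also show that both roundings occur.

### B. Interpretation

1. Each relation gives a conservation law, $\sum_i\nu_i\phi_i(t)=\sum_i\nu_i\alpha_i$. An added machine raises $\mu$ exactly when it creates a new law.
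2. If all machines receive the same scalar input, then $\mu=I$ and $J=1$. We recover the factor $I$ of [3], which is thus the most favorable case.
3. Replacing $\mu(S_U)$ by $|S_U|$ gives the ratio in Edmonds' base packing theorem [15]. It equals $I/J$ under the hypothesis of Corollary 2. The difference between $|S_U|$ and $\mu(S_U)$ is the number of relative phases that the input can set freely.

Theorem 1 concerns stability over unlimited time, so it does not contradict a uniqueness criterion for a finite recording. It identifies when the benefit of asynchrony can be guaranteed permanently.

## V. Videos on Uniform Grids

### A. Theory

We now take the spatial model of [1].

- **(A4)** At each time, the scene is a real trigonometric polynomial of degrees $K_1,K_2\ge1$ in two space variables of period one. The pixels lie at the points $(i_1/n_1,i_2/n_2)$ of a uniform grid, with $n_1>2K_1$ and $n_2>2K_2$.

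Here $I=n_1n_2$ and $J=(2K_1+1)(2K_2+1)$. The columns of $A$ are the sampled real orthonormal Fourier basis, so $|a_i|^2=J$. Put
$$\gamma=\gcd(n_1,n_2),\qquad L=\operatorname{lcm}(n_1,n_2)=I/\gamma .$$
Let $\mathcal K\subseteq\mathbb Z_{n_1}\times\mathbb Z_{n_2}$ consist of all $(qk_1,qk_2)$ with $|k_1|\le K_1$, $|k_2|\le K_2$ and $q$ coprime to $L$.

**Corollary 3.** *Under (A1)–(A4), we have $\mu=I+1-|\mathcal K|$, and the following hold.*

*(a) If $n_1$ and $n_2$ are distinct primes, then $G^*(\alpha)=1$ for every $\alpha$.*

*(b) If $n_1=n_2=n$ and $K_1,K_2$ are fixed, then $G^*(\alpha)=n^2/J+O(n)$ for almost every $\alpha$.*

*(c) If $n_1=n_2=101$ and $K_1=K_2=1$, then $G^*(\alpha)=1089$ for almost every $\alpha$.*

Large square grids therefore nearly attain the spike count. However, the stable gain tolerates a tiny $c$ and a huge $\mathcal N$. The next theorem controls both. Let $\omega$ be the number of distinct primes dividing $I$, and let $\rho=\prod_{p\mid I}(1+2/p)$ be the product over those primes.

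**Theorem 4.** *Assume (A1)–(A4).*

*(a) Draw $\alpha$ uniformly from $\mathbb T^I$. With probability at least $1-2^{-L}$, for all $c\in(0,1)$,*
$$G\le\frac{(1-c)\,\gamma}{512\,J^2\log(2\gamma)}\quad\Longrightarrow\quad\mathcal N(G,c,\alpha)\le\frac8{\sqrt{1-c}} .$$

*(b) For all $G$, $c$ and $\alpha$,*
$$\mathcal N(G,c,\alpha)\ge\max\left\{\frac1{23}\sqrt{\frac G{\rho\gamma}},\ \ \frac1{28}\,2^{G/(12\cdot2^\omega\gamma)}\right\}.$$

*(c) If $n_1=n_2=p$ is prime, then for all $G$, $c$ and $\alpha$,*
$$\mathcal N(G,c,\alpha)\ge\frac1{38}\,2^{G\log p/(30p)} .$$

Corollary 3 and Theorem 4 are proved in Appendix C. With $\varphi$ denoting Euler's function, we have $\rho\le(I/\varphi(I))^2=O((\log\log I)^2)$. The following consequence is then immediate.

**Corollary 5.** *Fix $K_1,K_2$, $c\in(0,1)$ and a tolerance $\mathcal N_0\ge8/\sqrt{1-c}$. Let $G_0$ be the supremum of the gains for which some $\alpha$ gives $\mathcal N\le\mathcal N_0$. Then, with constants independent of the grid,*
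$$\frac\gamma{\log(2\gamma)}\ \lesssim\ G_0\ \lesssim\ \gamma\,(\log\log I)^2 .$$
*For $p\times p$ grids with $p$ prime, $G_0\asymp p/\log p$.*

### B. The role of the common divisor: intuition and consequences

Each spatial harmonic takes each of its values on at least $\gamma$ pixels, so it can only move their phases together. If these phases start out scattered, a few harmonics cannot empty a long stretch of the firing cycle. They can, however, line up the short gaps that each group of pixels leaves. The whole camera then goes briefly silent, and a fast flash inside the silence barely moves any spike.

This gives three regimes at fixed spatial bandwidth:

| Grid | Spike count | Stable gain, almost every $\alpha$ | Gain $G_0$ with bounded amplification |
|---|---|---|---|
| $p\times p$, $p$ prime | $I/J$ | $(1-o(1))\,I/J$ | $\Theta(\sqrt I/\log I)$ |
| $p\times p'$, distinct primes | $I/J$ | $1$ | $\Theta(1)$ |

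Tolerating amplification polynomial in $I$ changes little. Since $2^\omega=I^{o(1)}$, Theorem 4(b) still forces $G\le\gamma I^{o(1)}$. The numerical constants in Theorem 4 are crude, and its content is the order of growth.

## VI. Random Inputs

The lower bounds do not require a contrived scene. Let $\lambda$ be a real Schwartz function with integral one and spectrum in $[-\pi,\pi]$. Consider
$$x(t)=G\sum_{k\in\mathbb Z}\xi_k\,\lambda(Gt-k).\tag{2}$$
The $\xi_k$ are independent and uniform in a ball centered at $0\in\mathbb R^J$, small enough that $x\in\mathcal X(G,c/2)$. Let $\mathcal N_x$ be the least constant in (1) when this $x$ is held fixed and only $\tilde x$ varies.

**Proposition 6.** *Fix $G$, $c$ and $\alpha$. Almost surely, $\mathcal N_x=\infty$ if $G>G^*(\alpha)$. Under (A4), the bounds of Theorem 4(b) and (c) almost surely hold for $\mathcal N_x/(1-c)$.*

We give no bound on the waiting time for a bad configuration, which may be very long in a large array.

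## VII. Conclusion

For identical ideal machines with known initial states, the asynchrony that lasts is the part protected by integer relations among the inputs. Counting these relations gives the small-amplitude stable bandwidth up to rounding, for almost every initial state. On video grids of fixed spatial bandwidth, bounded noise amplification limits the gain to the greatest common divisor of the sides, up to logarithmic factors.

It would be useful to quantify the waiting time for synchrony, and to close the logarithmic gap in Corollary 5 for general side lengths.

## Appendix A. Reachable Phases and Sampling Inequalities

We write $\|\cdot\|$ for the $L^2$ norm, and $PW(G)$ for the real $\mathbb R^J$-valued $L^2$ functions with spectrum in $[-\pi G,\pi G]$. These satisfy Bernstein's inequality $\|H'\|\le\pi G\|H\|$. Since $|\phi_i'-1|\le c$, the spikes of any one machine are at least $1/2$ apart.

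For an input $x$ and a point $\psi\in\mathbb T^I$, define
$$Q_x(H)=\frac1I\sum_{i,\ell}|a_i^TH(t_{i\ell})|^2,\qquad \bar Q_\psi(H)=\frac1I\sum_{i,\ell}|a_i^TH(\ell-\psi_i)|^2 .$$

Let $\mathcal R$ be the closure in $\mathbb T^I$ of $\{s\mathbf 1+Au:s\in\mathbb R,\ u\in\mathbb R^J\}$. Then $\phi(t)\in\alpha+\mathcal R$ for every input and every time. Kronecker's theorem [16] states that
$$\mathcal R=\Big\{r\in\mathbb T^I:\ \sum_i\nu_ir_i=0\text{ for every relation }\nu\Big\}.\tag{3}$$
Applied to a subset $S$ of the rows, it shows that the projection $\mathcal R_S$ of $\mathcal R$ to $\mathbb T^S$ is a torus of dimension $|S|-\mu(S)+1$.

If $H(t)=\int_0^t(\tilde x-x)$, then $a_i^TH(t_{i\ell})=\tilde\phi_i(t_{i\ell})-\tilde\phi_i(\tilde t_{i\ell})$. The mean value theorem gives
$$(1-c)\,D(x,\tilde x)\le Q_x(H)^{1/2}\le(1+c)\,D(x,\tilde x).\tag{4}$$

**Lemma 1.** *Let $G'>G$. If $Q_x(H)\ge\sigma^2\|H\|^2$ for all $x\in\mathcal X(G,c)$ and $H\in PW(G')$, then $\mathcal N\le(1+c)/\sigma$.*

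*Proof.* The function $H$ in (4) grows at most linearly and has spectrum in $[-\pi G,\pi G]$. Take a real bandlimited Schwartz function $w$ with $|w|\le w(0)=1$. For small $\eta$, the product $H(t)w(\eta t)$ lies in $PW(G')$, so its norm is at most $(1+c)D/\sigma$. Fatou's lemma gives the same bound for $\|H\|$. Bernstein's inequality concludes the proof. ∎

We say that $x$ *visits* $\psi$ if there are times $\tau_n\to\infty$ such that $\phi(\tau_n+t)\to\psi+t\mathbf 1$ in $\mathbb T^I$, locally uniformly in $t$.

**Lemma 2.** *Almost surely, the input (2) visits every point of $\alpha+\mathcal R$.*

*Proof.* The visited points form a closed set, so it suffices to treat one $\psi$ from a countable dense set. Fix $\epsilon>0$. With $\Lambda(t)=\int_{-\infty}^t\lambda$, put
$$X(t)=\int_0^tx=\sum_k\xi_k[\Lambda(Gt-k)-\Lambda(-k)],\qquad Z_n=\sum_{k\le n}\xi_k[1-\Lambda(-k)].$$

Choose finitely many pairs $(s,u)$ whose points $s\mathbf 1+Au$ are $\epsilon$-dense in $\mathcal R$. Choose $M$ so that every $u/M$ lies in the interior of the ball. Given $(\xi_k)_{k\le n}$, select a pair for which $\alpha+s\mathbf 1+A(Z_n+u)$ is within $\epsilon$ of $\psi$.

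Let $E_n$ be the event that $|\xi_k-u/M|<\eta$ for the next $M$ indices, and $|\xi_k|<\eta$ for the $3R$ indices after those. We have
$$X(t)-Z_n=\sum_{k\le n}\xi_k[\Lambda(Gt-k)-1]+\sum_{k>n}\xi_k\Lambda(Gt-k)-\sum_{k>n}\xi_k\Lambda(-k).$$
On $E_n$, for $Gt\in[n+M+R,\,n+M+2R]$, the right side equals
$$u+O((M+R)\eta)+o_{R\to\infty}(1)+o_{n\to\infty}(1).$$
Take $R$ large and then $\eta$ small. For large $n$, the event $E_n$ then provides a time $\tau\equiv s\pmod 1$ near the middle of this window such that $\phi(\tau+t)$ is within $2\epsilon$ of $\psi+t\mathbf 1$ for $|t|\le1/\epsilon$.

The conditional probability of $E_n$ given $(\xi_k)_{k\le n}$ has a positive lower bound. Hence, along the multiples of $M+3R$, infinitely many $E_n$ occur almost surely. Let $\epsilon\to0$ along a sequence. ∎

**Lemma 3.** *Let $H\in PW(G)$ be nonzero, with $H(t)=O(1/|t|)$. For every $\psi\in\alpha+\mathcal R$ and every $c$,*
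$$\mathcal N(G,c,\alpha)\ge\frac{\|H'\|}{\pi G\,\bar Q_\psi(H)^{1/2}} .\tag{5}$$
*For almost every input (2), all these bounds also hold for $\mathcal N_x/(1-c)$.*

*Proof.* By Lemma 2, almost every such $x$ visits every $\psi\in\alpha+\mathcal R$. Let $\tau_n$ be the corresponding times. Take a real Schwartz function $w$ with spectrum in $[-\pi G,\pi G]$ and $w(0)=1$, and set
$$H_n(t)=H(t-\tau_n)-H(-\tau_n)w(t).$$
Then $H_n(0)=0$ and $\|H_n'\|\to\|H'\|$.

After reindexing, the shifted spikes $t_{i\ell}-\tau_n$ converge to $\ell-\psi_i$. Their separation and the decay of $H$ control the tails uniformly, so $Q_x(H_n)\to\bar Q_\psi(H)$.

For small $\eta$, the input $\tilde x=x+\eta H_n'$ lies in $\mathcal X(G,c)$. By (4), $D(x,\tilde x)\le\eta\,Q_x(H_n)^{1/2}/(1-c)$. This proves the claim about $\mathcal N_x$. Finally, $\mathcal N\ge\mathcal N_x$ and $\mathcal N$ is nondecreasing in $c$. Using amplitudes tending to zero removes the factor $1-c$. ∎

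The average of $\bar Q_{\psi+s\mathbf 1}(H)$ over $s\in\mathbb T$ is $\|H\|^2$. Taking $H$ with spectrum near $\pm\pi G$ in (5) shows that $\mathcal N\ge1$.

Every lower bound on $\mathcal N$ below is derived from (5). The second part of Lemma 3 therefore proves Proposition 6.

## Appendix B. Proofs of Theorem 1 and Corollary 2

Call $\psi\in\mathbb T^I$ *$m$-blind* if some nonzero polynomial $P\in\mathbb C^J[z]$ of degree less than $m$ satisfies
$$a_i^TP(e^{-\mathrm j2\pi\psi_i})=0\qquad\text{for all }i.$$
The $m$-blind points form a closed set that grows with $m$. This set is empty for $m=1$ and is all of $\mathbb T^I$ when $mJ>I$.

Let $\mathcal P_m$ be the space of real functions in the complex span of $e^{\mathrm j\pi(2k-m+1)t}$, $0\le k<m$. It is translation invariant and has real dimension $m$. If $\psi$ is $m$-blind, the real or imaginary part of $e^{-\mathrm j\pi(m-1)t}P(e^{\mathrm j2\pi t})$ is a nonzero function $v\in\mathcal P_m^J$ with
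$$a_i^Tv(\ell-\psi_i)=0\qquad\text{for all }i,\ell.\tag{6}$$

**Lemma 4.** *$G^*(\alpha)$ is the largest $m$ for which $\alpha+\mathcal R$ contains no $m$-blind point.*

*Proof.* Let $m$ be that integer.

Suppose first that $G>m$. Take an $(m+1)$-blind point $\psi\in\alpha+\mathcal R$ and its function $v$, whose frequencies lie in $[-\pi m,\pi m]$. Multiply $v$ by a real Schwartz function of small bandwidth. This gives a nonzero $H\in PW(G)$ with $\bar Q_\psi(H)=0$. By (5), $\mathcal N=\infty$ for every $c$.

Now let $G<G'<m$. For $H\in PW(m)$ and $\hat H(\xi)=\int H(t)e^{-\mathrm j2\pi\xi t}dt$, Parseval's identity gives
$$\bar Q_\psi(H)=\frac1I\int_{-m/2}^{1-m/2}\sum_i\Big|\sum_{k=0}^{m-1}a_i^T\hat H(\xi+k)\,e^{-\mathrm j2\pi k\psi_i}\Big|^2d\xi .$$
The compact set $\alpha+\mathcal R$ has no $m$-blind point. Hence there is $\sigma>0$ such that $\bar Q_\psi(H)\ge\sigma^2\|H\|^2$ for all $\psi$ in this set.

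Let $H\in PW(G')$ and $x\in\mathcal X(G,c)$ with $c\le1/2$. Fix a real Schwartz function $w$ with $\|w\|=1$ and bandwidth at most $\pi(m-G')$. Put $H_\tau(t)=H(\tau+t)w(t)$, which lies in $PW(m)$.

We compare the true offsets $s_{i\ell}=t_{i\ell}-\tau$ with the periodic ones $s^0_{i\ell}=\ell-\phi_i(\tau)$. They satisfy $|s_{i\ell}-s^0_{i\ell}|\le c|s_{i\ell}|$. If $t$ lies between them, then $|s_{i\ell}|\le2|t|$. For given $i$ and $t$, this allows at most $1+8|t|$ indices $\ell$. By Cauchy–Schwarz,
$$\frac1I\sum_{i,\ell}\big|a_i^T\big(H_\tau(s_{i\ell})-H_\tau(s^0_{i\ell})\big)\big|^2\le2c\int|t|(1+8|t|)\,|H_\tau'(t)|^2dt .$$
By Bernstein's inequality, the integral of the right side over $\tau$ is at most $Cc\|H\|^2$, where $C$ depends only on $w$ and $m$. Also,
$$\int\frac1I\sum_{i,\ell}|a_i^TH_\tau(s_{i\ell})|^2d\tau=Q_x(H),\qquad\int\bar Q_{\phi(\tau)}(H_\tau)\,d\tau\ge\sigma^2\|H\|^2 .$$
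The triangle inequality gives $Q_x(H)^{1/2}\ge(\sigma-\sqrt{Cc})\|H\|$. For small $c$, Lemma 1 shows that $\mathcal N<\infty$. ∎

*Proof of Theorem 1.* By Lemma 4, $G^*(\alpha)$ is a positive integer.

*Upper bound.* Let $U$ attain the minimum in $g=g(A)$. Put $S=S_U$ and $m=\lceil g\rceil$. Choose $S'\subseteq S$ indexing a maximal rationally independent subfamily of the vectors $(1,a_i)$, $i\in S$. Then $|S\setminus S'|=\mu(S)-1$ and $\mathcal R_{S'}=\mathbb T^{S'}$. Thus some $\psi\in\alpha+\mathcal R$ vanishes on $S'$.

Consider $P(z)=(z-1)P_1(z)$, where $P_1$ has degree less than $m$ and coefficients in the complexification of $U$. The blindness equations hold automatically outside $S$ and on $S'$. There remain $\mu(S)-1$ homogeneous equations in $m\dim U\ge\mu(S)$ unknowns. So $\psi$ is $(m+1)$-blind, and $G^*(\alpha)\le m$.

*Lower bound.* We may assume that $m=\lfloor g\rfloor\ge2$. By compactness, the set of $\alpha$ for which $\alpha+\mathcal R$ contains an $m$-blind point is closed. We show that it has measure zero.

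Take such a point $\psi$, lift it to $\mathbb R^I$, and let $v$ satisfy (6). Put
$$S=\{i:a_i^Tv\not\equiv0\},\qquad U=\{u:a_i^Tu=0\text{ for all }i\notin S\}.$$
Then $S$ is nonempty, $v$ takes values in $U$, and $S_U=S$. Hence $v$ belongs to $\mathcal P_m\otimes U$, a space determined by $S$, of dimension $m\dim U\le\mu(S)$.

For each $i\in S$, there is $k_i\ge0$ such that $-\psi_i$ is a simple zero of $a_i^Tv^{(k_i)}$. Fix $i_0\in S$ and put $s_i=\psi_{i_0}-\psi_i$. After translating $v$ and normalizing it in a fixed Euclidean norm, the pair $(v,s)$ lies in
$$\mathcal M=\big\{(v,s)\in(\mathcal P_m\otimes U)\times\mathbb R^S:\ |v|=1,\ s_{i_0}=0,\ \text{each }s_i\text{ is a simple zero of }a_i^Tv^{(k_i)}\big\}.$$

The condition at $i_0$ confines $v$ to a hyperplane. This hyperplane is proper, since otherwise translation invariance would force $a_{i_0}^Tv^{(k_{i_0})}\equiv0$. The other $s_i$ are locally smooth functions of $v$, by the implicit function theorem. So $\mathcal M$ is a smooth manifold of dimension $m\dim U-2$.

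Since $\mathcal R$ contains the multiples of $\mathbf 1$, we have $\alpha_S\in-s+\mathcal R_S$. Thus $\alpha_S$ lies in a smooth image of $\mathcal M\times\mathcal R_S$, whose dimension is at most
$$(\mu(S)-2)+(|S|-\mu(S)+1)=|S|-1 .$$
This image has measure zero in $\mathbb T^S$. There are countably many choices of $S$, $i_0$ and $(k_i)$, so Lemma 4 completes the proof. ∎

*Proof of Corollary 2.* Deleting a machine lowers the rank of the relations by at most one, so
$$\mu(S)\ge\mu-(I-|S|).\tag{7}$$
If every $J$ rows are independent, then $I-|S_U|\le J-\dim U$. When $\mu\ge J$, (7) gives $\mu(S_U)\ge(\mu/J)\dim U$, with equality for $U=\mathbb R^J$. Hence $g=\mu/J$. When $\mu<J$, we have $g<1$ and $G^*=1$, which satisfies both bounds.

Each nonzero $\nu$ is a relation only for a null set of matrices, and the change of basis in (A2) preserves relations. So $\mu=1$ and $G^*=1$ for almost every matrix. ∎

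*Both roundings occur.* For almost every matrix with $J\ge2$, we have $g=1/J$ and $G^*=\lceil g\rceil$.

For the other direction, take the rows $(1,0),(1,1),(1,2),(1,4)$, for which $g=3/2$. Consider the determinant with rows $(a_i^T\cos\pi\psi_i,\ a_i^T\sin\pi\psi_i)$ along $\psi=\alpha+s(0,1,2,4)$. Between $s=0$ and $s=1$, exactly one row changes sign, so the determinant has a zero. That point is $2$-blind. Hence $G^*(\alpha)=1=\lfloor g\rfloor$ for every $\alpha$.

## Appendix C. Proofs of Corollary 3 and Theorem 4

We use two published results.

*Matrix Chernoff bound* [17, Thm. 1.1]. Let $Y$ be a sum of independent positive semidefinite $J\times J$ matrices of norm at most $R$, with $\mathbb EY=m\,\mathrm{Id}$. Then
$$\Pr(\lambda_{\min}(Y)\le m/2)\le Je^{-m/(8R)},\qquad\Pr(\lambda_{\max}(Y)\ge2m)\le Je^{-m/(3R)} .$$

*Negative association of multinomial counts* [18]. If $p$ balls fall independently and uniformly into $M$ bins, the probability that no bin is empty is at most $(1-(1-1/M)^p)^M$.

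*Proof of Corollary 3.* An integer array $\nu$ is a relation exactly when its discrete Fourier transform $\hat\nu$ vanishes for $|k_1|\le K_1$, $|k_2|\le K_2$. Let $\zeta=e^{\mathrm j2\pi/L}$. The automorphism $\zeta\mapsto\zeta^q$ of $\mathbb Q(\zeta)$ sends $\hat\nu(k)$ to $\hat\nu(qk)$. So the relations are the integer points of the space $\{\nu:\hat\nu=0\text{ on }\mathcal K\}$.

The orthogonal projector onto this space is fixed by all these automorphisms, so it has rational entries. The relations therefore have rank $I-|\mathcal K|$, which gives the formula for $\mu$.

For (a), the Chinese remainder theorem shows that the multiples of $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$ by units cover every frequency. Thus $\mu=1$ and $G^*=1$.

A nonzero image in (A4) is nonzero on at least $(n_1-2K_1)(n_2-2K_2)$ pixels, as one sees by counting roots in each variable in turn. Put $z=I-(n_1-2K_1)(n_2-2K_2)$. Then (7) gives $\mu(S_U)\ge\mu-z$ for all $U\neq\{0\}$, so
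$$(\mu-z)/J\le g\le\mu/J.$$
For $n\times n$ grids, $z=O(n)$ and $|\mathcal K|\le Jn$. This proves (b).

If $z\le\mu/J$, every proper subspace satisfies $\mu(S_U)\ge\mu(J-1)/J\ge(\mu/J)\dim U$, and so $g=\mu/J$. In (c), $\mathcal K$ is the union of four lines through the origin, so $|\mathcal K|=401$ and $\mu=9801$. Also $z=400$. Hence $g=9801/9=1089$, and the two bounds of Theorem 1 coincide. ∎

*Proof of Theorem 4(a).* Put $h=\min\{1/2,\ 16J^2\log(2\gamma)/\gamma\}$ and
$$B(\psi)=\frac1I\sum_{i:\ \psi_i\in(-2h,0]}a_ia_i^T ,$$
where arcs are taken modulo one. We claim that, with probability at least $1-2^{-L}$,
$$\tfrac h2\,\mathrm{Id}\preceq B(\psi)\preceq6h\,\mathrm{Id}\qquad\text{for all }\psi\in\alpha+\mathcal R.\tag{8}$$
This is trivial for $h=1/2$, so assume that $h<1/2$.

Every vector $s\mathbf 1+Au$ is a sum of $(J-1)/2$ terms, each a function of the value of one spatial character. Each character takes at most $L$ values. Round the values of each function, modulo one, to multiples of $1/\gamma$. This produces a fixed set of at most $\gamma^{JL/2}$ points that approximates all of $\mathcal R$ within $J/(4\gamma)\le h/4$ in every coordinate.

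For each point $r$ of this set, apply the lower Chernoff bound, with $R=J$ and $m=hI$, to the sum of $a_ia_i^T$ over the indices with $\alpha_i+r_i\in[-3h/2,-h/2]$. If $h<1/6$, also apply the upper bound to the arc $[-5h/2,h/2]$, with $m=3hI$. If $h\ge1/6$, the upper bound in (8) is automatic. By the union bound, (8) fails with probability at most
$$2J\gamma^{JL/2}e^{-hI/(8J)}=2J\gamma^{JL/2}(2\gamma)^{-2JL}\le2^{-L}.$$

Assume (8) and take any $x\in\mathcal X(G,c)$. The set $E_{i\ell}=\{t:\ell-2h<\phi_i(t)\le\ell\}$ is an interval ending at $t_{i\ell}$, of length at most $\Delta=2h/(1-c)$. For $f=a_i^TH$, Cauchy–Schwarz gives
$$\int_{E_{i\ell}}f^2\le2\Delta f(t_{i\ell})^2+\Delta^2\int_{E_{i\ell}}(f')^2 .$$
Sum over $i$ and $\ell$, divide by $I$, and apply (8) at $\psi=\phi(t)$ on both sides. We obtain
$$\tfrac h2\|H\|^2\le2\Delta\,Q_x(H)+6h\Delta^2\|H'\|^2 .$$

The hypothesis on $G$ gives $\Delta G\le1/16$. Hence $6\pi^2(\Delta G')^2\le1/4$ for some $G'>G$. For $H\in PW(G')$, it follows that
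$$Q_x(H)\ge\frac h{8\Delta}\|H\|^2=\frac{1-c}{16}\|H\|^2 .$$
Lemma 1 gives $\mathcal N\le8/\sqrt{1-c}$. ∎

The lower bounds use a spatially constant flash. For an integer $q\ge1$, let
$$f(t)=\cos\frac{3\pi Gt}4\left(\frac{\sin(\pi Gt/(4q))}{\pi Gt/(4q)}\right)^q,\qquad F(\theta)=\frac1{\|f\|^2}\sum_\ell f(\ell-\theta)^2 .$$
The frequencies of $f$ have modulus between $\pi G/2$ and $\pi G$, so $\|f'\|\ge\pi G\|f\|/2$. Choose $H$ with $a_i^TH=f$ for all $i$. Then (5) gives
$$\mathcal N^{-2}\le\frac4I\sum_iF(\psi_i)\qquad\text{for every }\psi\in\alpha+\mathcal R.\tag{9}$$
Since $f\ge0.8$ on $|t|\le1/(4G)$, we have $\|f\|^2\ge1/(4G)$. Integrating the bound $f(t)^2\le(4q/(\pi G|t|))^{2q}$ then gives
$$\int_{\{\theta\in\mathbb T:\ \operatorname{dist}(\theta,0)\ge d\}}F(\theta)\,d\theta\ \le\ T(d):=11\Big(\frac{4q}{\pi Gd}\Big)^{2q-1}.\tag{10}$$
It remains to move the phases away from $0$. The next lemma lets us do so a few pixels at a time.

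**Lemma 5.** *There are a $\mathbb Z$-basis $b_1,\dots,b_{\varphi(L)}$ of $\mathbb Z[\zeta]$ and a partition of the $L$-th roots of unity into sets $C_1,\dots,C_{\varphi(L)}$ with the following properties. Every element of $C_k$ equals $\pm b_k$ plus an integer combination of $b_1,\dots,b_{k-1}$. Moreover, $|C_k|\le2^\omega$ and $\frac1L\sum_k|C_k|^2=\rho$.*

*Proof.* Suppose first that $L$ is a power of a prime $p$. The roots form $L/p$ regular $p$-gons, each summing to zero. List $p-1$ vertices of each polygon as the $b_k$, each in its own set. Add the omitted vertex to the set of the last listed vertex of its polygon. The triangular property holds, and each polygon contributes $(p-2)+4$ to $\sum_k|C_k|^2$. Thus $\frac1L\sum_k|C_k|^2=1+2/p$.

In general, each root factors uniquely into roots belonging to the prime-power factors of $L$. Take products of the $b_k$ and of the $C_k$, in lexicographic order. Expanding the products shows that the triangular property persists, and the sizes multiply. The $\varphi(L)$ products generate $\mathbb Z[\zeta]$, which has rank $\varphi(L)$, so they form a basis. Finally, $L$ and $I$ have the same prime divisors. ∎

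*Proof of Theorem 4(b).* The character $\chi(i)=e^{\mathrm j2\pi(i_1/n_1+i_2/n_2)}$ maps the grid $\gamma$-to-one onto the $L$-th roots of unity. Every relation satisfies $\sum_i\nu_i\chi(i)=0$.

Given any values $s_k\in\mathbb T$, let $\vartheta:\mathbb Z[\zeta]\to\mathbb T$ be the additive map with $\vartheta(b_k)=s_k$. By (3), the point $\psi=\alpha+\vartheta\circ\chi$ lies in $\alpha+\mathcal R$.

We choose $s_1,s_2,\dots$ in order. The $N_k=\gamma|C_k|$ pixels of $\chi^{-1}(C_k)$ have phases $\theta_i\pm s_k$, where the $\theta_i$ are already determined. Exclude the values of $s_k$ that put one of these phases within $1/(4N_k)$ of $0$. The excluded set has measure at most $1/2$. Averaging over the remaining values and using (10), we find $s_k$ such that
$$\sum_{\chi(i)\in C_k}F(\psi_i)\le2N_k\,T\big(1/(4N_k)\big)\le22N_k\Big(\frac{6qN_k}G\Big)^{2q-1}.$$
Later choices leave these phases unchanged. By (9),
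$$\mathcal N^{-2}\le88\sum_k\frac{N_k}I\Big(\frac{6qN_k}G\Big)^{2q-1}.$$

For $q=1$, the right side equals $528\rho\gamma/G$. This gives the first bound. For the second, take $q=\lfloor G/(12\cdot2^\omega\gamma)\rfloor$. If $q\ge1$, the right side is at most $176\cdot4^{-q}$, so $\mathcal N\ge2^q/14$. If $q=0$, the bound follows from $\mathcal N\ge1$. ∎

*Proof of Theorem 4(c).* Here $\mathcal K$ contains both frequency axes, so every relation has zero row and column sums. By (3), $\mathcal R$ contains every array of the form $u(i_1)+v(i_2)$.

Choose the $v(i_2)$ independently and uniformly in $\mathbb T$. In each column $i_1$, the $p$ phases $\alpha_i+v(i_2)$ are then independent and uniform, whatever $\alpha$ is.

Divide $\mathbb T$ into $M=\lceil4p/\log p\rceil\le5p/\log p$ equal arcs. We have $(1-1/M)^p\ge e^{-2p/M}\ge p^{-1/2}$. By negative association, a given column leaves no arc empty with probability at most
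$$e^{-4\sqrt p/\log p}\le\frac1{2p}\qquad(p\ge3).$$
So, with probability at least $1/2$, every column leaves an arc empty.

In each column that has an empty arc, select one uniformly at random, and choose $u(i_1)$ to center it at $0$. The construction is symmetric under permutations of the arcs. Therefore, conditionally on its column having an empty arc, each resulting phase $\psi_i$ is uniform on the complement of the centered arc. By (10), the conditional mean of $F(\psi_i)$ is at most $2T(1/(2M))$.

Restrict now to the event that all columns have empty arcs. Since this event has probability at least $1/2$, some outcome in it satisfies $\frac1I\sum_iF(\psi_i)\le4T(1/(2M))$. By (9),
$$\mathcal N^{-2}\le176\Big(\frac{3qM}G\Big)^{2q-1}.$$
Take $q=\lfloor G/(6M)\rfloor$. If $q\ge1$, then $\mathcal N\ge2^q/19\ge2^{G\log p/(30p)}/38$. If $q=0$, the bound follows from $\mathcal N\ge1$. ∎
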